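\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\mfdoo}{\textup{c.MF-DOO}}

\title{A Short Proof of the Lower Bound for\\
Certified Multi-Fidelity Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certified multi-fidelity algorithm maximizes a Lipschitz function $f$ from
evaluations whose price grows with their precision, and must report a valid
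bound on its own error. De Montbrun and Gerchinovitz showed that the least cost
of this task is governed by an $f$-dependent weighted sum of packing numbers. We
give a short proof of their main theorem, the lower bound, under the same
hypotheses and with better constants. A single auxiliary function shows that,
once an error $\eps$ is certified, the upper envelope of the observations is
nowhere above $\max f+3\eps$. The theorem then follows by counting points in
balls. A few more lines remove its logarithmic factor and treat the case of an
exactly known Lipschitz constant. We also include a condensed proof of the
matching upper bound.
\end{abstract}

\section{Introduction}

Suppose that a function $f$ is to be maximized, and that learning $f(x)$ to
within $\alpha$ costs $c(\alpha)$. This happens, for instance, when $f$ is the
output of a numerical solver whose mesh can be refined at the expense of
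computing time. One would like to discard poor regions with cheap evaluations,
and to pay for precise ones only where $f$ is close to its maximum.

\paragraph{Certified optimization.}
An algorithm is certified if each of its recommendations comes with a guaranteed
error bound. De Montbrun and Gerchinovitz \cite{MG} proved upper and lower
bounds, for each Lipschitz function $f$, on the cost of bringing this guarantee
down to $\eps$. The lower bound is the harder of the two. Our purpose is to
derive it from one elementary observation: on a connected domain, whoever
certifies an approximate maximizer has also bounded the \emph{value} of the
maximum.

\subsection{Setting}
\label{sec:setting}

The model is that of \cite{MG}. Fix a norm $\norm{\cdot}$ on $\R^d$, a non-empty
compact set $\cX\subset\R^d$, a constant $L>0$, and a non-increasing function
$c:(0,+\infty)\to[0,+\infty)$. The unknown function $f:\cX\to\R$ is
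$L$-Lipschitz, and $\Lip(f)\le L$ is its smallest Lipschitz constant. In round
$t=1,2,\dots$, the algorithm
\begin{enumerate}
\item selects a point $x_t\in\cX$ and an accuracy $\alpha_t>0$, and pays
$c(\alpha_t)$;
\item receives a value $y_t=E_t(x_t,\alpha_t)$;
\item announces a recommendation $x_t^*\in\cX$ and a certificate $\xi_t\ge0$.
\end{enumerate}

\paragraph{Environments and certified algorithms.}
An \emph{environment for $f$} is a sequence of maps $E=(E_t)_{t\ge1}$ with
$|E_t(x,\alpha)-f(x)|\le\alpha$ for all $t,x,\alpha$. These form the set
$\cE(f)$, which contains the \emph{exact} environment $E^*_t(x,\alpha)=f(x)$.
Algorithms are deterministic: each decision is a function of the values received
before it. An algorithm is \emph{certified} if $\max g-g(x_t^*)\le\xi_t$ in
every round, whenever it is run against an environment for any $L$-Lipschitz
function $g:\cX\to\R$.

\paragraph{Optimization goal.}
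Let $\tau$ be the first round in which an algorithm $A$, run against $E$,
announces $\xi_\tau\le\eps$. The \emph{cost complexity} is
\[
\sigma(A,E,\eps)=\sum_{t=1}^{\tau}c(\alpha_t),
\]
with $\sigma(A,E,\eps)=+\infty$ if there is no such round.

\subsection{Main contributions and outline of the paper}

All bounds are in terms of the quantity $S_{\beta,L}(f,\eps)$ of \cite{MG},
recalled in \eqref{eq:S}. No proof relies on an outside result.
\begin{itemize}
\item Section~\ref{sec:upper} proves the upper bound of \cite{MG}, so that the
two-sided estimate is available here in full. The argument is theirs, in
condensed form.
\item Section~\ref{sec:lower} is our main contribution, and is independent of
Section~\ref{sec:upper}. It proves the lower bound \cite[Theorem~3.1]{MG} for
every norm, compact connected domain and non-increasing cost, with the constants
$65$ and $16$ lowered to $11$ and $5$.
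\item Sections~\ref{sec:nolog} and~\ref{sec:special} contain two by-products.
The logarithmic factor of the lower bound can be replaced by $3$, and in
dimension one a lower bound persists when $\Lip(f)=L$. The multi-fidelity
behavior in this boundary case was left open in \cite[Section~3]{MG}.
\end{itemize}

\subsection{Related works}
\label{sec:related}

\paragraph{Envelopes and coverings.}
Bounding a Lipschitz function by a minimum of cones is classical \cite{McShane},
and is the principle of the Piyavskii--Shubert algorithm \cite{Piy,Shu}. Reading
such a bound as a covering of the domain by balls goes back to Evtushenko
\cite{Evt}. For exact evaluations on an interval, Danilin \cite{Dan} and Hansen,
Jaumard and Lu \cite{HJL} compared the Piyavskii--Shubert algorithm with the
best such covering, whose size is estimated by an integral in \cite{HJL}.

\paragraph{Packing bounds.}
For exact evaluations in any dimension, Bouttier et al.\ \cite{BCDG} obtained an
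upper bound by a sum of packing numbers. Bachoc, Cesari and Gerchinovitz
\cite{BCG} matched it up to a logarithm, by hiding a bump of either sign in a
ball that contains no query. The proof in \cite{MG} adapts this method to costs.
It uses two intermediate notions of complexity and six lemmas, and splits into
two cases. One case is a proof by contradiction at a dominant scale, in which
the sign of the bump depends on the position of the recommendation. The other
needs a third perturbation of $f$, to show that the total cost is at least
$c(\eps)$. This third perturbation \cite[Appendix~B]{MG} is capped by a cone at
the recommendation and is used together with connectedness. We borrow both
devices. Applied to the envelope of the observations, they make the bumps and
the case distinctions unnecessary.

\paragraph{Integral bounds.}
The closest recent work, and the simplest earlier argument of this kind that we
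know, is due to Zhao \cite[Sections~2--3]{Zhao}. For exact evaluations on
$[0,1]^d$ with the sup norm and $\Lip(f)<L$, it shows that the number $N$ of
queries satisfies
\[
N+1\ge \frac{L^d}{K_d(\Lip(f)/L)}\int_{[0,1]^d}\frac{dx}{(\max f-f(x)+\eps)^d}
\]
for an explicit function $K_d$, with no logarithmic loss. A family of
alternative functions shows that the domain is covered by one ball per query and
one extra ball around the recommendation. The integral over each ball is then
bounded.

Two further steps separate such a bound from the theorem of \cite{MG}. The
integral must be compared with the packing sum, which is done in
\cite[Theorem~1]{BCG} under a volume condition on $\cX$; no such comparison
holds on a connected set of measure zero. Moreover, the extra ball now stands
for a cost at accuracy of order $\eps$ rather than for one query, and must be
accounted for separately. Our proof is also a covering argument, but it has
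neither step: Lemma~\ref{lem:envelope} leaves no extra ball, and packing points
are counted directly.

Zhao indicates that extensions to other norms, other domains and the
multi-fidelity model are discussed in \cite[Appendix~D.4]{Zhao}. We have not
seen that appendix, so the comparison above concerns the sections cited. We
claim no priority for removing the logarithm.

\subsection{Notation}
\label{sec:notation}

\paragraph{Gaps and layers.}
Write $\Delta(x)=\max f-f(x)$, $\lambda=\Lip(f)/L$ and $\eps_0=L\,\diam(\cX)$.
For $\eps\in(0,\eps_0)$, let $m=\lceil\log_2(\eps_0/\eps)\rceil$. Set
$\eps_k=\eps_02^{-k}$ for $1\le k<m$, and $\eps_m=\eps_{m+1}=\eps$. The sequence
$(\eps_k)$ is non-increasing. Since $0\le\Delta\le\eps_0$, the \emph{layers}
\[
Y_k=\{x\in\cX:\eps_k<\Delta(x)\le\eps_{k-1}\}\quad(1\le k\le m),
\qquad Y_{m+1}=\{x\in\cX:\Delta(x)\le\eps\}
\]
partition $\cX$. On each $Y_k$ we have $\Delta\le\eps_{k-1}\le2\eps_k$, and
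therefore
\begin{equation}
\label{eq:five}
\Delta(x)+3\eps\le5\eps_k\qquad(x\in Y_k,\ 1\le k\le m+1).
\end{equation}

\paragraph{Separated sets.}
A set is \emph{$r$-separated} if its points are at pairwise distances greater
than $r$. We use the standard volume bound:
\begin{equation}
\label{eq:volume}
\text{an $r$-separated subset of a closed ball of radius $\rho$ has at most
$(1+2\rho/r)^d$ points.}
\end{equation}
Indeed, the balls of radius $r/2$ around these points are disjoint and lie in a
ball of radius $\rho+r/2$.

\paragraph{The complexity quantity.}
For each $k$, fix an $(\eps_k/L)$-separated subset $P_k$ of $Y_k$ of largest
cardinality (empty if $Y_k$ is empty). Thus $|P_k|$ is a packing number, and the
quantity studied in \cite{MG} is
\begin{equation}
\label{eq:S}
S_{\beta,L}(f,\eps)=\sum_{k=1}^{m+1}|P_k|\,c(\beta\eps_k),\qquad\beta>0.
\end{equation}
It is non-increasing in $\beta$.

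\section{Upper Bound for the Certified MFDOO Algorithm}
\label{sec:upper}

The algorithm \mfdoo{} of \cite{MG} descends from DOO \cite{Munos} and MFDOO
\cite{SKS}. It explores an infinite $K$-ary tree. A node $v$ has a depth $h(v)$,
a cell $X_v$ and a representative $x_v\in X_v$, which lies in $\cX$ if $X_v$
meets $\cX$. The root has depth $0$ and its cell contains $\cX$. Every cell is
partitioned by the cells of its children.

\begin{assumption}
\label{ass:tree}
For some $\delta\in(0,1)$ and $R,\nu>0$, all nodes $v\ne w$ satisfy
$\diam(X_v)\le R\delta^{h(v)}$ and
$\norm{x_v-x_w}\ge\nu\delta^{\max\{h(v),h(w)\}}$.
\end{assumption}

To \emph{query} $v$ is to evaluate $x_v$ at accuracy
$\alpha_v=LR\delta^{h(v)}$. If the answer is $y_v$, the \emph{index} of $v$ is
$y_v+2\alpha_v$. In round $1$, \mfdoo{} queries the root, announces $x_1^*=x_1$
and $\xi_1=LR$, and selects the root, which is its only leaf. It then repeats
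two steps.
\begin{enumerate}
\item Query, one per round, the children of the selected leaf whose cells meet
$\cX$.
\item In the last of these rounds, replace the selected leaf by those children,
and select a leaf of largest index.
\end{enumerate}
At the end of round $t\ge2$, it recommends a point $x_s$, $s\le t$, that
maximizes $y_s-\alpha_s$. The certificate $\xi_t$ is the index of the most
recently selected node minus $\max_{s\le t}(y_s-\alpha_s)$.

\begin{theorem}[{\cite[Section~2]{MG}}]
\label{thm:upper}
Under Assumption~\ref{ass:tree}, \mfdoo{} is certified. Let $a=K$ if $\nu\ge3R$,
and $a=K(1+6R/\nu)^d$ otherwise. For every $L$-Lipschitz $f$, every
$E\in\cE(f)$ and every $\eps\in(0,\eps_0)$,
\[
\sigma(\mfdoo,E,\eps)\le a\,S_{\delta/3,L}(f,\eps)+c(LR).
\]
\end{theorem}

\begin{proof}
At each selection the cells of the leaves cover $\cX$. A leaf $w$ whose cell
contains a maximizer has index at least $f(x_w)+\alpha_w\ge\max f$. Hence every
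selected node has index at least $\max f$. As $y_s-\alpha_s\le f(x_s)$ and
$LR\ge\eps_0$, all certificates are valid. Furthermore, if $v$ is selected in
round $t$, then
\[
\Delta(x_v)\le y_v+2\alpha_v-f(x_v)\le3\alpha_v,
\qquad
\xi_t\le y_v+2\alpha_v-(y_v-\alpha_v)=3\alpha_v .
\]

Let $\tau\le+\infty$ be the first round with $\xi_\tau\le\eps$, and let $V_k$ be
the set of nodes $v$ with $x_v\in Y_k$ that are selected before round $\tau$.
Then $3\alpha_v>\eps_k$ for $v\in V_k$, by the first inequality above if
$k\le m$, and by the second if $k=m+1$. So the children of a node of $V_k$ cost
at most $Kc(\delta\eps_k/3)$ in total. Also, by Assumption~\ref{ass:tree}, the
representatives of the nodes of $V_k$ are distinct and
$\nu\eps_k/(3LR)$-separated.

If $\nu\ge3R$, this gives $|V_k|\le|P_k|$. In any case, the closed balls of
radius $\eps_k/L$ around $P_k$ cover $Y_k$ by maximality, so \eqref{eq:volume}
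gives $|V_k|\le(1+6R/\nu)^d|P_k|$. In particular $\tau$ is finite. Rounds
$2,\dots,\tau$ query distinct children of nodes in $\bigcup_kV_k$, and round $1$
costs $c(LR)$. Adding up these costs proves the bound.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

We now bound from below the cost of an arbitrary certified algorithm.

\begin{theorem}
\label{thm:lower}
Let $\cX$ be compact and connected. For every certified algorithm $A$, every
$L$-Lipschitz $f:\cX\to\R$ and every $\eps\in(0,\eps_0/2)$,
\[
\sup_{E\in\cE(f)}\sigma(A,E,\eps)\ \ge\ \sigma(A,E^*,\eps)\ \ge\
\frac{\bigl(1-\Lip(f)/L\bigr)^d}{11^d\,(1+m)}\;S_{5,L}(f,\eps).
\]
\end{theorem}

\paragraph{Comparison with the original statement.}
Theorem~3.1 of \cite{MG} has the same hypotheses. It bounds the supremum by the
same expression, with $65^d$ and $S_{16,L}$ in place of $11^d$ and $S_{5,L}$.
Since $S_{5,L}\ge S_{16,L}$, it follows from Theorem~\ref{thm:lower}.

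\medskip
The algorithm and the connectedness of $\cX$ enter the proof only through the
next lemma.

\begin{lemma}
\label{lem:envelope}
Under the hypotheses of Theorem~\ref{thm:lower}, run $A$ against $E^*$ and
suppose that $\xi_\tau\le\eps$. Then, for all $x\in\cX$,
\[
U(x):=\min_{t\le\tau}\bigl\{f(x_t)+\alpha_t+L\norm{x-x_t}\bigr\}
\ \le\ \max f+3\eps .
\]
\end{lemma}

\begin{proof}
Let $z=x_\tau^*$ and
\[
g(x)=\min\bigl\{U(x),\ f(z)+L\norm{x-z}\bigr\}.
\]
This is a minimum of $L$-Lipschitz functions that all lie above $f$, so $g$ is
$L$-Lipschitz and $g\ge f$. Also $g(z)=f(z)$, and $g(x_t)\le f(x_t)+\alpha_t$
for $t\le\tau$. Hence $E_t(x,\alpha)=\max\{f(x),g(x)-\alpha\}$ is an environment
for $g$ that answers $f(x_t)$ to each query $(x_t,\alpha_t)$, $t\le\tau$. Being
deterministic, $A$ plays the same first $\tau$ rounds against $E$ as against
$E^*$. Its certificate is therefore valid for $g$, which gives
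$g\le f(z)+\eps$ on $\cX$.

This says that $\cX$ is the union of the closed sets
\[
F=\{x\in\cX:U(x)\le f(z)+\eps\}
\quad\text{and}\quad
B=\{x\in\cX:L\norm{x-z}\le\eps\}.
\]
Neither is empty, because $z\in B$ and $\diam(B)\le2\eps/L<\diam(\cX)$. As $\cX$
is connected, they share a point $w$. The claim is clear on $F$, and for
$x\in B$ we have $U(x)\le U(w)+L\norm{x-w}\le f(z)+3\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\sigma:=\sigma(A,E^*,\eps)$ is finite, so that
$\sigma=\sum_{t\le\tau}c(\alpha_t)$ with $\xi_\tau\le\eps$. \emph{Charge} each
$x\in\cX$ to a round $t(x)\le\tau$ that attains the minimum defining $U(x)$. Let
$x\in Y_k$ and $t=t(x)$. Since $f(x_t)\ge f(x)-\lambda L\norm{x-x_t}$,
Lemma~\ref{lem:envelope} and \eqref{eq:five} give
\begin{equation}
\label{eq:charge}
\alpha_t+(1-\lambda)L\norm{x-x_t}\ \le\ \Delta(x)+3\eps\ \le\ 5\eps_k .
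\end{equation}
There is nothing to prove if $\lambda=1$, so let $\lambda<1$. By
\eqref{eq:charge}, round $t$ costs at least $c(5\eps_k)$, and $x$ lies within
$5\eps_k/((1-\lambda)L)$ of $x_t$. By \eqref{eq:volume}, the number of points of
$P_k$ charged to any one round is thus at most
\[
\Bigl(1+\frac{10}{1-\lambda}\Bigr)^d\ \le\ M:=\Bigl(\frac{11}{1-\lambda}\Bigr)^d .
\]
Consequently,
\begin{equation}
\label{eq:count}
|P_k|\,c(5\eps_k)\ \le\ \sum_{x\in P_k}c(\alpha_{t(x)})\ \le\ M\sigma .
\end{equation}
Summing over $k=1,\dots,m+1$ yields $S_{5,L}(f,\eps)\le(1+m)M\sigma$.
\end{proof}

\section{Removing the Logarithmic Factor}
\label{sec:nolog}

The factor $1+m$ appeared because each layer was charged separately. The same
count can handle every third layer at once. As in \cite[Lemma~1]{Zhao}, of which
this is a discrete counterpart, the reason is that all points charged to a query
lie in a ball whose radius depends on that query alone.

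\begin{proposition}
\label{prop:nolog}
Theorem~\ref{thm:lower} holds with $3$ in place of $1+m$.
\end{proposition}

Suppose in addition that $\lambda<1$, and that $c(\alpha)\le Dc(2\alpha)$ for
some $D$ and all $\alpha>0$. Then
$c(LR)\le S_{\delta/3,L}\le D^{\lceil\log_2(15/\delta)\rceil}S_{5,L}$. So, under
Assumption~\ref{ass:tree}, the cost of \mfdoo{} against the worst environment is
optimal up to a factor that does not depend on $\eps$.

\begin{proof}
Keep the notation of the previous proof, and put $r_t=\Delta(x_t)+3\eps$. If
$x\in Y_k$ is charged to $t$, then
\begin{equation}
\label{eq:radius}
L\norm{x-x_t}\ \le\ r_t\ \le\ 5\eps_k+\lambda L\norm{x-x_t}.
\end{equation}
The first inequality comes from Lemma~\ref{lem:envelope}. The second comes from
\eqref{eq:five}, since $\Delta$ is $\lambda L$-Lipschitz. For $\lambda<1$ they
imply $r_t\le5\eps_k/(1-\lambda)$.

Fix $j\in\{0,1,2\}$, and let $Q$ be the union of the $P_k$ with
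$k\equiv j\pmod 3$. Distinct points $x\in P_k$ and $x'\in P_l$ of $Q$, with
$k\le l$, satisfy $L\norm{x-x'}>\eps_l$. For $k=l$ this is the definition of
$P_k$. Otherwise $k+3\le l\le m+1$, so that $\eps_k=2\eps_{k+1}$ and
\[
L\norm{x-x'}\ \ge\ \Delta(x)-\Delta(x')\ >\ \eps_k-\eps_{l-1}
\ \ge\ \eps_{k+1}\ \ge\ \eps_l .
\]

Now consider the points of $Q$ charged to a given round $t$, if any, and let $l$
be the largest index of a layer containing one of them. They are
$(\eps_l/L)$-separated, and lie within $r_t/L\le5\eps_l/((1-\lambda)L)$ of
$x_t$. By \eqref{eq:volume}, there are at most $M$ of them. As in
\eqref{eq:count}, we obtain $\sum_{k\equiv j}|P_k|\,c(5\eps_k)\le M\sigma$. It
remains to add the three values of $j$.
\end{proof}

\section{Special Case: Exactly Known Lipschitz Constant}
\label{sec:special}

The lower bounds above vanish when $\Lip(f)=L$. For exact evaluations,
\cite[Section~4]{BCG} shows that the packing sum then remains a lower bound, up
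to a logarithm, when $d=1$ but not when $d\ge2$. The multi-fidelity model
behaves in the same way.

\begin{proposition}
\label{prop:one}
Under the hypotheses of Theorem~\ref{thm:lower}, if $d=1$, then for any value of
$\Lip(f)\le L$,
\[
\sigma(A,E^*,\eps)\ \ge\ \frac{S_{5,L}(f,\eps)}{10\,(1+m)} .
\]
\end{proposition}

\begin{proof}
Inequalities \eqref{eq:charge} and \eqref{eq:radius} hold for all
$\lambda\le1$. So if $x\in P_k$ is charged to $t$, then $\alpha_t\le5\eps_k$ and
$r_t-5\eps_k\le L\norm{x-x_t}\le r_t$. The last condition confines $x$ to two
intervals of diameter at most $5\eps_k/L$, each containing at most five points
of $P_k$. Hence \eqref{eq:count} holds with $10$ in place of $M$, and we sum
over $k$.
\end{proof}

For $d\ge2$, the example of \cite{BCG} carries over. Let $\cX$ be the Euclidean
unit ball and $f(x)=L\norm{x}$. Query the origin and then a unit vector $u$,
both at accuracy $\eps/4$. Announce the trivial certificate $\eps_0$ in round
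$1$. From round $2$ on, recommend $u$ with the certificate $y_1-y_2+L+\eps/2$.
This is valid for every $L$-Lipschitz $g$, because $\max g\le g(0)+L$. Against
any $E\in\cE(f)$ it is at most $\eps$, so the cost is at most $2c(\eps/4)$. Yet
$Y_{m+1}$ contains the unit sphere, so $|P_{m+1}|$ is at least of order
$(L/\eps)^{d-1}$. For $c(\alpha)=\alpha^{-p}$ with $p\ge0$,
Proposition~\ref{prop:one} therefore fails in dimension $d\ge2$ as $\eps\to0$,
whatever constant replaces $10$.

\end{document}
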